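\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\J}{\mathsf{J}}
\newcommand{\PJ}{\mathsf{PJ}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\LJ}{\mathcal{L}_{\mathsf J}}
\newcommand{\LP}{\mathcal{L}_{\mathsf P}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\red}{\leq^p_m}
\newcommand{\eqv}{\equiv^p_m}
\newcommand{\js}{\mathbin{:}}

\title{The Complexity of Non-Iterated Probabilistic Justification Logic
under Arbitrary Constant Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivability in the non-iterated probabilistic justification logic $\PJ$ is
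known to be $\Pi^p_2$-complete, as it is in the base logic $\J$, when the
constant specification is polynomial-time decidable, schematic and
axiomatically appropriate. We prove that the two logics have the same
complexity with no assumption on the constant specification. A single
bijection between their languages, computable and invertible in polynomial
time, preserves and reflects derivability for all specifications at once.
We also characterize the polynomial-time many-one degrees that occur.
Our translation extends to linear inequalities and to every fixed nesting
depth of probabilities outside justification assertions. Its number of outer
assertions is asymptotically optimal among polynomial-size translations that
are independent of the specification. Finally, with suitable propositional
axioms, each of $\mathsf{JD}$, $\mathsf{JT}$, $\mathsf{J4}$, $\mathsf{JD4}$
and $\mathsf{LP}$ has a specification for which probability operators
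strictly increase the complexity of satisfiability.
\end{abstract}

\section{Introduction}

Justification logic, which began with Artemov's Logic of Proofs~\cite{Art01},
records the reasons for a belief in its syntax. The formula $t\js\alpha$ says
that the term $t$ is evidence for $\alpha$. Evidence for logical axioms is
supplied by constants, according to a parameter $\CS$ called the
\emph{constant specification}. The basic justification logic $\J$ is thus a
family of logics $\J_\CS$.

Probabilistic logics make statements about the probabilities of formulas of
some base logic. For a classical base, Fagin, Halpern and Megiddo~\cite{FHM90}
showed that satisfiability is $NP$-complete, even with linear inequalities
between probabilities. Kokkinis, Maksimovi\'c, Ognjanovi\'c and
Studer~\cite{KMOS15} took $\J_\CS$ as the base and obtained the logic
$\PJ_\CS$, whose formulas are Boolean combinations of statements
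$P_{\geq s}\alpha$.

Suppose that $\CS$ is polynomial-time decidable, schematic and axiomatically
appropriate. Then derivability in $\J_\CS$ is $\Pi^p_2$-complete, by work of
Kuznets~\cite{Kuz00,Kuz08}, Milnikel~\cite{Mil07}, Buss and
Kuznets~\cite{BK12} and Achilleos~\cite{Ach15}. Kokkinis~\cite{Kok16} proved
that derivability in $\PJ_\CS$ then has the same complexity. His upper bound
needs only a polynomial-time decidable, almost schematic $\CS$. In
\cite{Kok18} he also treated iterated probabilities, and proved a bound for
arbitrary base logics: if satisfiability of conjunctions of literals of the
base logic is in a class $\mathcal C$, then non-iterated probabilistic
satisfiability is in $NP^{\mathcal C}$ \cite[Theorem~16]{Kok18}.

These results equate the complexities of $\J_\CS$ and $\PJ_\CS$ by locating
both in a known class. For a general $\CS$ they leave a gap of one
nondeterministic oracle computation. Nor do they say which complexities are
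possible. Kuznets showed that a decidable specification can give an undecidable
logic (see~\cite{Kuz08}), and Achilleos~\cite{Ach15} raised the question of
what effect the usual assumptions on $\CS$ have on complexity.

Our main result, Theorem~\ref{thm:main}, removes all the assumptions. There is
one bijection $h$, computable and invertible in polynomial time, such that
\[
\vdash_{\PJ_\CS}A\quad\Longleftrightarrow\quad\vdash_{\J_\CS}h(A)
\qquad\text{for every $A$ and every $\CS$.}
\]
The new ingredient is a way of storing any number of models of $\J_\CS$ in a
single one. It changes terms only. The justified formulas stay as they are, so
$\CS$ need not be closed under any substitution. We complement the main result
in three ways.
\begin{itemize}
\item Theorem~\ref{thm:degrees} characterizes the polynomial-time many-one
degrees of the logics $\PJ_\CS$, both for arbitrary and for polynomial-time
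decidable $\CS$. All of them occur for axiomatically appropriate
specifications. For $\J$ and $\PJ$, this determines the effect of dropping the
assumption that $\CS$ is schematic.
\item The translation behind $h$ handles linear inequalities nested to any
fixed depth $d$, as long as no probability occurs inside a justification
assertion. It uses $O(|A|^{d+1})$ outer assertions. By
Theorem~\ref{thm:lower}, no polynomial-size translation independent of $\CS$
does asymptotically better, and none exists for unbounded depth.
\item The main result is specific to $\J$. If three particular tautologies are
among the axiom schemes, then for each of $\mathsf{JD}$, $\mathsf{JT}$,
$\mathsf{J4}$, $\mathsf{JD4}$ and $\mathsf{LP}$ some specification rules out
even a polynomial-time Turing reduction (Theorem~\ref{thm:other}).
\end{itemize}

Section~\ref{sec:logics} fixes the logics, and Section~\ref{sec:smp} gives the
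small model property that we need. Section~\ref{sec:compl} proves the main
result and characterizes the degrees. Section~\ref{sec:limits} contains the
two negative results, and Section~\ref{sec:concl} concludes.

\section{The logics $\J$ and $\PJ$}\label{sec:logics}

We use the logics as presented in~\cite{Kok16}. Terms and the formulas of
$\LJ$ are given by
\[
t::=c\mid x\mid (t\cdot t)\mid (t+t)\mid {!t},
\qquad
\alpha::=p\mid\lnot\alpha\mid\alpha\land\alpha\mid t\js\alpha ,
\]
where $c$ is a constant, $x$ a variable and $p$ a propositional
\emph{letter}. The other connectives are the usual abbreviations. In
particular, an implication begins with $\lnot$ and determines its antecedent
and consequent. We fix a letter $p_0$ and put $\top:=p_0\to p_0$ and
$\bot:=\lnot\top$.

A formula $t\js\alpha$ is an \emph{assertion}. An occurrence of a letter or an
assertion is \emph{outer} if it does not lie inside another assertion. The
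outer assertions of a formula are those that have an outer occurrence. A term
is \emph{simple} if it is a constant, a variable, or of the form $!t$.

The \emph{size} $|\cdot|$ of an expression is its number of symbols, where each
letter, constant, variable or number counts once. Its \emph{length} is the
number of bits in its code. Here letters, constants and variables carry binary
words as indices, and numbers are written in binary. Running times refer to
length. We write $\red$ and $\eqv$ for polynomial-time many-one reducibility
and equivalence.

The axioms of $\J$ are the instances of the following schemes:
\begin{center}
\begin{tabular}{|cl|}
\hline
$(\mathsf P)$ & any fixed finite set of schemes that, with modus ponens,\\
& axiomatizes classical propositional logic\\
$(\mathsf J)$ & $u\js(\alpha\to\beta)\to(v\js\alpha\to (u\cdot v)\js\beta)$\\
$(+)$ & $(u\js\alpha\lor v\js\alpha)\to (u+v)\js\alpha$\\
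\hline
\end{tabular}
\end{center}
A \emph{constant specification} is a set $\CS$ of pairs $(c,\alpha)$ with $c$
a constant and $\alpha$ an axiom. It is
\begin{itemize}[itemsep=0pt]
\item \emph{axiomatically appropriate} if every axiom is paired with a constant;
\item \emph{schematic} if the axioms paired with each constant are exactly the
instances of some set of axiom schemes;
\item \emph{injective} if each constant is paired with at most one axiom;
\item \emph{decidable} if membership in $\CS$ can be decided in polynomial
time. This is the convention of~\cite{Kok16}, and we use it from now on.
\end{itemize}
For $n\geq0$ put
\[
N({!^n}c)=\{\,{!^{n-1}}c\js\cdots\js{!c}\js c\js\alpha\mid(c,\alpha)\in\CS\,\},
\]
where the displayed formula is $\alpha$ if $n=0$. For all other terms put
$N(t)=\emptyset$. The system $\J_\CS$ consists of the axioms, the formulas
$t\js\gamma$ with $\gamma\in N(t)$, and modus ponens.

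For sets of formulas, let
$U\triangleright V=\{\beta\mid\alpha\to\beta\in U\text{ for some }\alpha\in V\}$.

\begin{definition}[Evaluation]
An \emph{evidence function} for $\CS$ maps each term $t$ to a set
$E(t)\subseteq\LJ$ so that
\[
E(s)\triangleright E(t)\subseteq E(s\cdot t),\qquad
E(s)\cup E(t)\subseteq E(s+t),\qquad N(t)\subseteq E(t).
\]
An \emph{evaluation} $*$ is an evidence function $E$ together with a truth
assignment to the letters. The relation $*\Vdash\alpha$ is classical on letters
and connectives, and $*\Vdash t\js\gamma$ iff $\gamma\in E(t)$.
\end{definition}

The language $\LP$ of $\PJ$ is given by
$A::=P_{\geq s}\alpha\mid\lnot A\mid A\land A$, with $\alpha\in\LJ$ and
$s\in\mathbb Q\cap[0,1]$.

\begin{definition}[Model]
A \emph{model} for $\CS$ consists of a non-empty set $W$, an algebra $H$ of
subsets of $W$, a finitely additive probability measure $\mu$ on $H$, and an
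evaluation $*_w$ for each $w\in W$. Every set
$[\alpha]=\{w\mid *_w\Vdash\alpha\}$ must belong to $H$. The formula
$P_{\geq s}\alpha$ holds iff $\mu([\alpha])\geq s$, and the connectives are
classical.
\end{definition}

The deductive system $\PJ_\CS$ is that of~\cite{KMOS15}. We use both deductive
systems only through the following theorem.

\begin{theorem}[Completeness \cite{Art12,KS12,KMOS15}]\label{thm:compl}
For every $\CS$, we have $\vdash_{\J_\CS}\alpha$ iff $\alpha$ holds under all
evaluations for $\CS$, and $\vdash_{\PJ_\CS}A$ iff $A$ holds in all models
for $\CS$.
\end{theorem}

We write $\Sat(\J_\CS)$ and $\Sat(\PJ_\CS)$ for the sets of satisfiable
formulas. Our basic tool is the least evidence function of
Mkrtychev~\cite{Mkr97} and Kuznets~\cite{Kuz00}. For a set $\Gamma$ of
assertions, let $\Gamma(t)=\{\gamma\mid t\js\gamma\in\Gamma\}$ and define
\[
E_\Gamma(t)=\Gamma(t)\cup
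\begin{cases}
N(t)&\text{if $t$ is simple,}\\
E_\Gamma(u)\triangleright E_\Gamma(v)&\text{if }t=u\cdot v,\\
E_\Gamma(u)\cup E_\Gamma(v)&\text{if }t=u+v.
\end{cases}
\]
By induction on terms, $E_\Gamma$ is the least evidence function that makes
all of $\Gamma$ true.

\begin{definition}[Patterns]
A \emph{pattern} of $\beta\in\LJ$ is a set $\Gamma$ of its outer assertions
such that some truth assignment makes $\beta$ true when exactly these outer
assertions are read as true. It is \emph{realizable} for $\CS$ if
$\gamma\notin E_\Gamma(t)$ for every outer assertion $t\js\gamma$ of $\beta$
that is not in $\Gamma$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $\beta\in\LJ$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\beta$ is satisfiable iff it has a realizable pattern.
\item Satisfiability of $\beta$ is preserved when $\CS$ shrinks. It depends
only on the pairs whose constant occurs in $\beta$.
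\item If a finite $\CS$ is listed in the input, satisfiability is in $NP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $*\Vdash\beta$, the outer assertions true under $*$ form a pattern
$\Gamma$. It is realizable because $E_\Gamma$ is least. Conversely, for a
realizable pattern, $E_\Gamma$ and a suitable assignment satisfy $\beta$.

(b) This follows from (a) and the recursion for $E_\Gamma$.

(c) Guess a pattern and an assignment, and compute $E_\Gamma$ on the subterms
of $\beta$. This takes polynomial time, since every member of $E_\Gamma(t)$ is
a subformula of a member of $\Gamma(u)\cup N(u)$ for some subterm $u$ of $t$.
\end{proof}

\section{Small Model Property}\label{sec:smp}

In this section we bound the size of models for a language richer than $\LP$,
in the style of Fagin and Halpern~\cite{FH94}:
\[
A::=\alpha\mid\lnot A\mid A\land A\mid
b_1\Pr(A_1)+\dots+b_k\Pr(A_k)\geq b .
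\]
Here $\alpha\in\LJ$ and $b_1,\dots,b_k,b$ are integers. The \emph{depth} of a
formula is the maximal nesting of $\Pr$, and $\mathcal L^d$ is the set of
formulas of depth at most $d$.

A \emph{structure} is like a model, except that each world $w$ has its own
measure $\mu_w$ on $H$. Formulas are evaluated at worlds. At $w$, a formula
$\alpha\in\LJ$ is evaluated by $*_w$, and $\Pr(A)$ is the $\mu_w$-measure of
the set of worlds where $A$ holds. All these sets must belong to $H$.

Reading $P_{\geq a/b}A$ as $b\Pr(A)\geq a$ makes $\LP$ a part of
$\mathcal L^1$. The two notions of satisfiability agree on $\LP$: in one
direction put $\mu_w=\mu$ for all $w$, and in the other take the measure of
the satisfying world.

\begin{definition}[Tree Structure]
An \emph{$(m,d)$-tree structure} has as its worlds the words of length at most
$d$ over $\{0,\dots,m\}$, and all sets of worlds are measurable. Each word
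$\nu$ of length less than $d$ has non-negative integer \emph{weights}
$k_{\nu0},\dots,k_{\nu m}$, not all zero, and
$\mu_\nu(\{\nu i\})=k_{\nu i}/\sum_jk_{\nu j}$. A word of length $d$ gives
measure $1$ to itself.
\end{definition}

The next theorem is the linear programming argument of~\cite{FHM90,Kok16},
applied once per level as in~\cite{SP08}. We prove it in the form we need.

\begin{theorem}[Small Model Property]\label{thm:smp}
Let $\CS$ be arbitrary. Let $A\in\mathcal L^d$ contain $m$ inequalities, and
let $C$ be one plus the sum of the absolute values of all integer occurrences
in $A$. If $A$ is satisfiable, then it holds at the root of an $(m,d)$-tree
structure with weights at most $(m+1)!\,C^{m+1}$.
\end{theorem}

\begin{proof}
Let $A$ hold at a world $w_0$ of some structure. Partition the worlds into
non-empty classes $U_1,\dots,U_l\in H$ according to the truth values of the
subformulas of $A$. If the $j$-th inequality is $\sum_ib_i\Pr(A_i)\geq b$, put
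\[
a_{jh}=-b+\sum_{i\,:\,A_i\text{ holds on }U_h}b_i .
\]
Then $|a_{jh}|\leq C$. A distribution on the classes that is proportional to a
non-zero vector $z\geq0$ satisfies this inequality iff
$\sum_ha_{jh}z_h\geq0$.

Fix a world $w$. Consider the system consisting of $\sum_hz_h\geq1$ and, for
each $j$, the constraint
\[
\sum_ha_{jh}z_h\geq0\qquad\text{or}\qquad\sum_ha_{jh}z_h\leq-1,
\]
according as the $j$-th inequality is true or false at $w$. A large multiple
of $(\mu_w(U_h))_h$ is a non-negative solution. Adding slack variables gives
$m+1$ independent equations, which have a basic non-negative
solution~\cite{Chv83}. It has at most $m+1$ non-zero entries. By Cramer's rule
they have a common denominator $D\geq1$ and integer numerators at most
$(m+1)!\,C^{m+1}$. Multiplying $z$ by $D$ preserves the constraints. Choose a
world from each class with a non-zero entry, and give it that entry as its
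weight. After padding with worlds of weight $0$, we have worlds
$w^0,\dots,w^m$ whose weights give every inequality of $A$ its truth value
at $w$.

Define $f(\varepsilon)=w_0$ and $f(\nu i)=f(\nu)^i$. Give the node $\nu$ the
evaluation of $f(\nu)$ and, unless it is a leaf, the weights chosen for
$f(\nu)$. By induction on formulas, every subformula of $A$ of depth at most
$d-|\nu|$ has the same truth value at $\nu$ as at $f(\nu)$. Hence $A$ holds at
the root.
\end{proof}

\section{Complexity}\label{sec:compl}

\subsection{Translating $\PJ$ into $\J$}

A tree structure contains many evaluations, while a formula of $\LJ$ speaks of
only one. We cannot keep the evaluations apart by renaming constants or the
letters inside assertions, because $\CS$ need not respect such a renaming.
We mark the terms instead.

\begin{definition}[Marking]
For a variable $x$, define
\[
t^x=t+x\ \text{ for simple }t,\qquad
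(s\cdot t)^x=s^x\cdot t^x,\qquad (s+t)^x=s^x+t^x .
\]
Reserve distinct letters $p^x$, one for each letter $p$ and variable $x$,
leaving infinitely many letters unreserved. The formula $\beta^x$ is obtained
from $\beta\in\LJ$ by replacing each outer occurrence of a letter $p$ with
$p^x$, and each outer occurrence of an assertion $t\js\gamma$ with
$t^x\js\gamma$. The formula $\gamma$ is not changed.
\end{definition}

\begin{lemma}[Merging]\label{lem:merge}
Let $\CS$ be arbitrary and let $V$ be a set of variables. For an evaluation
$*$ and a family of evaluations $(*_x)_{x\in V}$, consider the condition
\begin{equation}\label{eq:merge}
*\Vdash\beta^x\iff *_x\Vdash\beta
\qquad\text{for all }\beta\in\LJ\text{ and }x\in V.
\end{equation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $*$ there is a family satisfying \eqref{eq:merge}.
\item For every family there is a $*$ satisfying \eqref{eq:merge}. Its values
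on the unreserved letters may be prescribed freely.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we give $p$ the same value under $*_x$ as $p^x$ has under $*$.
It then suffices to find evidence functions with $E(t^x)=E_x(t)$ for all $t$
and all $x\in V$.

(a) Given $E$, define $E_x(t)=E(t^x)$. The conditions for $\cdot$ and $+$ hold
because marking commutes with these operations. If $N(t)\neq\emptyset$, then
$t$ is simple and $N(t)\subseteq E(t)\subseteq E(t+x)=E_x(t)$.

(b) No marked term is simple. Hence $t^x$ is a sum of two simple terms exactly
when $t$ is simple. By induction, $t^x$ therefore determines both $t$ and $x$.
Put
\[
\Gamma=\{t^x\js\gamma\mid t\text{ a term},\ x\in V,\ \gamma\in E_x(t)\}.
\]
Then $\Gamma(t^x)=E_x(t)$, and $\Gamma(u)=\emptyset$ for every simple $u$. We
show $E_\Gamma(t^x)=E_x(t)$ by induction on $t$. For simple $t$,
\[
E_\Gamma(t+x)=E_x(t)\cup N(t)\cup N(x)=E_x(t),
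\]
since $N(x)=\emptyset$. For $t=u\cdot v$, the induction hypothesis gives
\[
E_\Gamma(t^x)=E_x(t)\cup\big(E_x(u)\triangleright E_x(v)\big)=E_x(t).
\]
The case $t=u+v$ is the same, with $\cup$ in place of $\triangleright$.
\end{proof}

\begin{theorem}[Translation]\label{thm:trans}
For every $d$ there is a polynomial-time map $\tau_d:\mathcal L^d\to\LJ$ such
that, for every $\CS$, a formula $A$ is satisfiable iff $\tau_d(A)$ is. The
formula $\tau_d(A)$ has $O(|A|^{d+1})$ distinct outer assertions.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Let $m$ and $C$ be as in Theorem~\ref{thm:smp}. Let $B$ be the set of letters
and assertions with an outer occurrence in $A$. Whether $A$ holds at the root
of an $(m,d)$-tree structure depends only on the weights and on the truth
values of the members of $B$ at the nodes.

Build a Boolean circuit with an input $q_{\nu,\beta}$ for each node $\nu$ and
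each $\beta\in B$, and with enough input bits for each weight to represent
$(m+1)!\,C^{m+1}$. The circuit checks that no inner node has only zero
weights. It then evaluates the subformulas of $A$ from the leaves upwards, in
integer arithmetic, and accepts iff $A$ is true at the root. Using one
unreserved letter per input and gate, write a propositional formula $\psi$
saying that all gates are computed correctly and that the circuit accepts.
Choose distinct variables $x_\nu$. The formula $\tau_d(A)$ is $\psi$ with
$\beta^{x_\nu}$ substituted for each $q_{\nu,\beta}$.

\smallskip\noindent\textbf{Correctness.}
Fix $\CS$. If $A$ is satisfiable, take the tree structure of
Theorem~\ref{thm:smp} and merge its evaluations by Lemma~\ref{lem:merge}(b).
Give the letters for weights and gates their values in the accepting
computation of the circuit. The resulting evaluation satisfies $\tau_d(A)$.

Conversely, let $*\Vdash\tau_d(A)$. Place at each node $\nu$ the evaluation
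$*_{x_\nu}$ from Lemma~\ref{lem:merge}(a), and read the weights off $*$. The
circuit accepts these data, so they form a tree structure whose root
satisfies $A$.

\smallskip\noindent\textbf{Complexity.}
There are at most $(d+1)(m+1)^d$ nodes, and each weight has polynomially many
bits. For fixed $d$ the construction thus takes polynomial time. It never
consults $\CS$. Each node contributes at most $|A|$ distinct outer assertions.
\end{proof}

We can now prove the main result. The step from reductions to a bijection is
the padding argument of Berman and Hartmanis~\cite{BH77}.

\begin{theorem}[Main Theorem]\label{thm:main}
There is a bijection $h:\LP\to\LJ$ such that $h$ and $h^{-1}$ are computable
in polynomial time and, for every constant specification $\CS$ and every
$A\in\LP$,
\[
\vdash_{\PJ_\CS}A\quad\Longleftrightarrow\quad\vdash_{\J_\CS}h(A).
\]
Moreover, for every $\CS$ and every fixed $d$, the problems $\Sat(\J_\CS)$,
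$\Sat(\PJ_\CS)$ and satisfiability in $\mathcal L^d$ are polynomial-time
many-one equivalent.
\end{theorem}

\begin{proof}
Every evaluation gives a model with one world, and a set of measure $1$ is
non-empty. Hence $\alpha$ is satisfiable iff $P_{\geq1}\alpha$ is, and
$\alpha$ is valid iff $P_{\geq1}\alpha$ is. Together with
$\LJ\subseteq\mathcal L^d$ and Theorem~\ref{thm:trans}, this proves the last
sentence.

Let $p_A$ be the letter whose index is the code of $A$. Define $F:\LP\to\LJ$
and $G:\LJ\to\LP$ by
\[
F(A)=\lnot\tau_1(\lnot A)\land(p_A\to p_A),\qquad G(\alpha)=P_{\geq1}\alpha .
\]
By Theorems~\ref{thm:compl} and~\ref{thm:trans}, both maps preserve and
reflect derivability for every $\CS$. Both are injective and strictly increase
length. For both, we can decide in polynomial time whether a preimage exists,
and find it. For $F$, read $A$ off the last letter and recompute $F(A)$.

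Starting from a formula of either language, take preimages under $F$ and $G$
alternately for as long as they exist. Lengths decrease, so this stops in
polynomial time at a formula that we call the \emph{origin}. Put $h(A)=F(A)$
if the origin of $A$ is in $\LP$, and $h(A)=G^{-1}(A)$ otherwise. The maps $F$
and $G$ preserve origins. So $h$ has an inverse, which sends $\alpha$ to
$F^{-1}(\alpha)$ if the origin of $\alpha$ is in $\LP$, and to $G(\alpha)$
otherwise. Thus $h$ has all the required properties.
\end{proof}

\subsection{The degrees that occur}

We next determine what the common complexity of $\J_\CS$ and $\PJ_\CS$ can be.
Fix distinct unreserved letters $q_w$ for $w\in\{0,1\}^*$, again leaving
infinitely many letters unused.

\begin{definition}
For $D\subseteq\{0,1\}^*$, let $\SAT[D]$ be the set of propositional formulas
that have a satisfying assignment in which $q_w$ is false for all $w\notin D$.
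\end{definition}

The map $w\mapsto q_w$ shows that $D\red\SAT[D]$ for every $D$.

\begin{theorem}\label{thm:degrees}
For $D\subseteq\{0,1\}^*$ the following are equivalent:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $D\eqv\Sat(\PJ_\CS)$ for some $\CS$;
\item $\SAT[D]\red D$;
\item $D\eqv\Sat(\PJ_\CS)$ for some injective, axiomatically appropriate $\CS$.
\end{enumerate}
They remain equivalent if we require in (1) and (3) that $\CS$ be decidable,
and in (2) that the complement of $D$ be recursively enumerable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may replace $\PJ$ with $\J$. The implication
(3)$\Rightarrow$(1) is trivial.

\smallskip\noindent(1)$\Rightarrow$(2).
Let $f$ reduce $D$ to $\Sat(\J_\CS)$. We may assume that its values are
formulas. Given a propositional $\psi$, rename its reserved letters, choose
distinct variables $x_w$, and form
\[
\psi\land\bigwedge_{q_w\text{ in }\psi}\big(q_w\to f(w)^{x_w}\big).
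\]
If an evaluation satisfies this formula, then by Lemma~\ref{lem:merge}(a) it
makes a letter $q_w$ of $\psi$ true only if $w\in D$. So $\psi\in\SAT[D]$.
Conversely, take an assignment witnessing $\psi\in\SAT[D]$. Choose evaluations
$*_{x_w}$ that satisfy $f(w)$ whenever $q_w$ is true, and apply
Lemma~\ref{lem:merge}(b). Hence $\SAT[D]\red\Sat(\J_\CS)\red D$. If $\CS$ is
decidable, the theorems of $\J_\CS$ are recursively enumerable, and so is the
complement of $D$.

\smallskip\noindent(2)$\Rightarrow$(3).
It suffices to construct a suitable $\CS$ with $\Sat(\J_\CS)\eqv\SAT[D]$. For
the first version of the theorem, let $\theta(w)=0$ for all $w$. For the
second, take a machine that halts exactly on the complement of $D$, and let
$\theta(w)\leq\infty$ be its running time on $w$. In both cases
$\min(\theta(w),n)$ is computable in time polynomial in $|w|+n$. We hide
$\theta(w)$ in the intermediate formulas of a derivation, in the spirit of
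Kuznets' undecidability result~\cite{Kuz08}.

\smallskip\noindent\textbf{The specification.}
Take a letter $r\neq p_0$. Fix a tree-shaped propositional derivation of
$\top$ that uses only the letters $p_0$ and $r$, and ends with modus ponens
on $(r\to r)\to\top$ and $r\to r$. Let $\pi_1,\dots,\pi_l$ be its leaves, and
let $I$ be the set of those $j$ for which $r$ occurs in $\pi_j$. Every formula
in the derivation is a subformula of a leaf, so $I\neq\emptyset$.

Take distinct letters $r_{w,n}\neq p_0$ whose indices spell out $w$ and $1^n$.
Let $\pi_j[w,n]$ be the axiom obtained from $\pi_j$ by substituting $r_{w,n}$
for $r$. Take distinct constants $b_\alpha$ and $c_{w,j}$ whose indices spell
out the code of $\alpha$ and the pair $(w,j)$ respectively. Put
\[
\CS=\{(b_\alpha,\alpha)\mid\alpha\text{ an axiom}\}\cup
\{(c_{w,j},\pi_j[w,\theta(w)])\mid w\notin D,\ j\in I\}.
\]
This specification is injective and axiomatically appropriate. In the second
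version it is decidable: $\pi_j[w,n]$ has length at least $n$ for $j\in I$,
which leaves time to run the machine for $n$ steps.

\smallskip\noindent\textbf{Reducing $\SAT[D]$ to $\Sat(\J_\CS)$.}
Write the fixed derivation as a term $t_w$, with $\cdot$ for modus ponens. At
the $j$-th leaf put $c_{w,j}$ if $j\in I$, and $b_{\pi_j}$ otherwise. If
$w\notin D$, every evaluation satisfies $t_w\js\top$. If $w\in D$, some leaf
justifies nothing under $E_\emptyset$, so $E_\emptyset(t_w)=\emptyset$.
Therefore $\psi\in\SAT[D]$ iff
\[
\psi\land\bigwedge_{q_w\text{ in }\psi}(q_w\to\lnot\, t_w\js\top)
\]
is satisfiable.

\smallskip\noindent\textbf{Reducing $\Sat(\J_\CS)$ to $\SAT[D]$.}
Let $\beta$ have length $L$. Let $V$ be the set of words $w$ such that some
$c_{w,j}$ occurs in $\beta$, and put $n_w=\min(\theta(w),L+1)$. For
$Z\subseteq V$, let $\CS_Z$ consist of the pairs $(b_\alpha,\alpha)\in\CS$
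with $b_\alpha$ in $\beta$, and the pairs $(c_{w,j},\pi_j[w,n_w])$ with
$w\in V\setminus Z$ and $j\in I$. This set can be listed in polynomial time
from $\beta$ and $Z$.

For each $w\in V\setminus D$ with $\theta(w)>L+1$, exchange the letters
$r_{w,\theta(w)}$ and $r_{w,L+1}$. Both are too long to occur in $\beta$, or
in any $\alpha$ with $b_\alpha$ in $\beta$. This permutation of letters thus
fixes $\beta$. It carries $\CS_{V\cap D}$ to a subset of $\CS$ that contains
all pairs whose constant occurs in $\beta$. Permuting letters in both a
formula and a specification preserves satisfiability. So, by
Lemma~\ref{lem:basic}(b),
\begin{align*}
\beta\in\Sat(\J_\CS)
&\iff\beta\text{ is satisfiable for }\CS_{V\cap D}\\
&\iff\beta\text{ is satisfiable for }\CS_Z\text{ for some }Z\subseteq V\cap D.
\end{align*}
By Lemma~\ref{lem:basic}(c), satisfiability for $\CS_Z$ is an $NP$ property of
$(\beta,Z)$. The Cook--Levin construction therefore gives, in polynomial time,
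a propositional formula $\psi_\beta$ in the letters $q_w$ ($w\in V$) and
auxiliary letters, with the following property. The assignment that makes
exactly the $q_w$ with $w\in Z$ true extends to a satisfying assignment of
$\psi_\beta$ iff $\beta$ is satisfiable for $\CS_Z$. Thus
$\beta\in\Sat(\J_\CS)$ iff $\psi_\beta\in\SAT[D]$.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $\mathcal C$ be $\Pi^p_k$ ($k\geq1$), $\Sigma^p_k$ ($k\geq2$), $PSPACE$,
$EXP$, $NEXP$, $coNEXP$, or the class of recursively enumerable sets. There is
a decidable, injective and axiomatically appropriate $\CS$ for which
derivability in $\J_\CS$ and in $\PJ_\CS$ is $\mathcal C$-complete.
\end{corollary}

\begin{proof}
Let $D$ be $\red$-complete for $co\,\mathcal C$. By
Theorems~\ref{thm:compl}, \ref{thm:main} and~\ref{thm:degrees}, it suffices
to show that $\SAT[D]\in co\,\mathcal C$.

Suppose that $\mathcal C$ is $\Sigma^p_k$ or $NEXP$. To verify
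$\psi\notin\SAT[D]$, guess some letters $q_w$ of $\psi$, verify $w\notin D$
for each, and check that $\psi$ is unsatisfiable once they are false. This is
a $\mathcal C$-procedure.

In the other cases, $co\,\mathcal C$ is closed under polynomially long
conjunctions and under existential quantification over words of polynomial
length. Then $\SAT[D]\in co\,\mathcal C$ directly from the definition.
\end{proof}

For example, take $\mathcal C=\Sigma^p_2$. Then $\Sat(\PJ_\CS)$ is
$\Pi^p_2$-complete. Satisfiability of the literals $\lnot\,t_w\js\top$ is
already $\Pi^p_2$-hard, so the general upper bound of~\cite{Kok18} gives only
$\Sigma^p_3$.

\section{Limits of the Translation}\label{sec:limits}

This section shows that Theorem~\ref{thm:trans} cannot use fewer outer
assertions, and that Theorem~\ref{thm:main} does not extend to the other
standard justification logics. Neither proof needs a complexity-theoretic
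hypothesis. We write $\Box A$ for $P_{\geq1}A$ and $\Diamond A$ for
$\lnot\Box\lnot A$.

\subsection{The number of assertions}

The counting in the next proof is of a kind familiar from lower bounds for
depth-three circuits; compare~\cite{HJP95}.

\begin{theorem}\label{thm:lower}
For all $d,n\geq1$ there is a formula $A_{d,n}\in\mathcal L^d$ of size
$O(d^2n)$, with $A_{1,n}\in\LP$, that has the following property. If
$\beta\in\LJ$ has $m$ distinct outer assertions and is satisfiable for exactly
the same finite constant specifications as $A_{d,n}$, then
\[
m\geq n^d\,(n-\log_2|\beta|).
\]
\end{theorem}

\begin{proof}
\textbf{The specifications.}
Let $\Omega=\{1,\dots,n\}^d\times\{0,1\}^n$. A \emph{fibre} consists of all
elements with a given first component. Take distinct letters $r_{k,i}$ and
$p_{j,b}$, different from $p_0$. The \emph{letters of}
$\xi=((i_1,\dots,i_d),y)\in\Omega$ are
\[
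r_{1,i_1},\dots,r_{d,i_d},\ p_{1,y_1},\dots,p_{n,y_n}.
\]
Let $\varphi_\xi$ be the right-nested implication with these antecedents, in
this order, and with final consequent $\top$.

Derive $\varphi_\xi$ from a fixed derivation of $\top$ and $d+n$ instances of
a fixed derivation of $p\to(q\to p)$. We may assume that only letters of
$\varphi_\xi$ occur. All these derivation trees have the same shape, of size
$O(d+n)$. Let $s$ be this shape written as a term, with one constant $c$ at
every leaf.

Let $\mathit{Ax}$ be the set of all leaves of these derivations. We say that
$\xi$ \emph{owns} $\alpha\in\mathit{Ax}$ if all letters of $\xi$ occur in
$\alpha$. A leaf of the derivation of $\varphi_\xi$ can be owned only by
$\xi$, so each axiom has at most one owner. For $X\subseteq\Omega$ put
\[
\CS_X=\{(c,\alpha)\mid\alpha\in\mathit{Ax}\text{ has no owner in }X\}.
\]
Take distinct variables $z_k,x_j$, and let
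$t=s\cdot z_1\cdots z_d\cdot x_1\cdots x_n$, associated to the left. Let
$\Gamma_\xi$ consist of the assertions $z_k\js r_{k,i_k}$ and
$x_j\js p_{j,y_j}$. For the specification $\CS_X$ we have
\begin{equation}\label{eq:owner}
\top\in E_{\Gamma_\xi}(t)\iff\varphi_\xi\in E_{\Gamma_\xi}(s)\iff\xi\notin X .
\end{equation}
Indeed, if $\xi\notin X$, then $c$ justifies every leaf of the derivation of
$\varphi_\xi$. If $\xi\in X$, then $\varphi_\xi$ is not a subformula of an
axiom in $\CS_X$, whereas every member of $E_{\Gamma_\xi}(s)$ is.

\smallskip\noindent\textbf{The formula.}
Let $A_{d,n}$ be
\[
\Box^d\Big(\lnot\,t\js\top\land
\bigwedge_{j=1}^n(x_j\js p_{j,0}\lor x_j\js p_{j,1})\Big)\land
\bigwedge_{k=1}^d\Box^{k-1}\bigwedge_{i=1}^n
\Diamond\Box^{d-k}(z_k\js r_{k,i}).
\]
We claim that it is satisfiable for $\CS_X$ iff $X$ meets every fibre.

If $X$ meets every fibre, take the $n$-ary tree of height $d$ with uniform
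measures on children. At the leaf $(i_1,\dots,i_d)$ use $E_{\Gamma_\xi}$ for
some $\xi\in X$ in the corresponding fibre. By \eqref{eq:owner} the root
satisfies $A_{d,n}$.

Conversely, fix $(i_1,\dots,i_d)$ and walk $d$ steps from a world satisfying
$A_{d,n}$. At step $k$, move to a world that satisfies
$\Box^{d-k}(z_k\js r_{k,i_k})$, and also satisfies $B$ for every subformula
$\Box B$ true at the current world. Such a world exists, because a set of
positive measure meets every finite intersection of sets of measure $1$. The
last world satisfies $\lnot\,t\js\top$ and all of $\Gamma_\xi$, for some $\xi$
in the fibre. By \eqref{eq:owner}, $\xi\in X$.

\smallskip\noindent\textbf{Counting.}
A \emph{transversal} is a subset of $\Omega$ with exactly one element in each
fibre. There are $2^{n^{d+1}}$ transversals. Fix a pattern $\Gamma$ of
$\beta$, and call $X$ \emph{good} if $\Gamma$ is realizable for $\CS_X$.

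Suppose that $|X|<n^d$. Then $X$ misses a fibre, so it is not good. Hence, for
$\CS_X$, we have $\gamma\in E_\Gamma(u)$ for some outer assertion
$u\js\gamma\notin\Gamma$ of $\beta$. By induction on $u$, this membership
already follows from at most $|u|\leq|\beta|$ pairs of $\CS_X$. The owners of
their axioms form a set $K$ with $|K|\leq|\beta|$ and $K\cap X=\emptyset$.
Every good set meets $K$. So every good transversal containing $X$ contains
one of at most $|\beta|$ sets $X\cup\{\xi\}$ with $\xi\notin X$.

Starting from $X=\emptyset$ and repeating this $n^d$ times shows that at most
$|\beta|^{n^d}$ transversals are good. By Lemma~\ref{lem:basic}(a), every
transversal is good for one of at most $2^m$ patterns. Therefore
$2^m|\beta|^{n^d}\geq2^{n^{d+1}}$.
\end{proof}

Consider a translation that preserves and reflects satisfiability for all
$\CS$. If $d$ is fixed and the translation has polynomial size, it needs
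$\Omega(n^{d+1})$ outer assertions on $A_{d,n}$. This matches
Theorem~\ref{thm:trans}. For $d=n\geq2$, the formula $A_{n,n}$ has size
$O(n^3)$, but its translation $\beta$ has size at least $2^{n-1}$. Otherwise
the theorem would give $|\beta|\geq m>n^n$, a contradiction.

\subsection{Other justification logics}

The standard extensions of $\J$ impose some of the following conditions on an
evaluation, for all terms $t$ (see~\cite{Mkr97,Kuz08}):
\begin{itemize}[itemsep=0pt]
\item[(D)] $\bot\notin E(t)$;
\item[(T)] every member of $E(t)$ is true;
\item[(4)] if $\gamma\in E(t)$, then $t\js\gamma\in E({!t})$.
\end{itemize}
The logics $\mathsf{JD}$, $\mathsf{JT}$, $\mathsf{J4}$ and $\mathsf{JD4}$
impose the conditions in their names, and $\mathsf{LP}$ imposes (T) and~(4).
For such a logic $\Lg$, define $\Sat(\Lg_\CS)\subseteq\LJ$ and
$\Sat(\mathsf{PL}_\CS)\subseteq\LP$ by admitting only these evaluations.

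The next proof combines a diagonalization in the style of~\cite{BGS75} with
the fooling-set argument for set disjointness~\cite{KN97}. We do not claim
that the resulting specification is decidable.

\begin{theorem}\label{thm:other}
Suppose that $(\mathsf P)$ includes the schemes
\[
\alpha\to(\lnot\alpha\to\beta),\qquad
\alpha\to(\beta\to(\gamma\to\gamma)),\qquad
\alpha\to(\beta\to\beta).
\]
For each
$\Lg\in\{\mathsf{JD},\mathsf{JT},\mathsf{J4},\mathsf{JD4},\mathsf{LP}\}$
there is a $\CS$ such that $\Sat(\mathsf{PL}_\CS)$ is not polynomial-time
Turing reducible to $\Sat(\Lg_\CS)$.
\end{theorem}

\begin{proof}
Satisfiability now refers to $\Lg$. It is still preserved when $\CS$ shrinks.
If $\Lg$ has (4), we extend the recursion for $E_\Gamma$ by adding
$\{u\js\gamma\mid\gamma\in E_\Gamma(u)\}$ to $E_\Gamma({!u})$.

An evaluation with evidence function $E_\Gamma$ satisfies (T) as soon as
$\gamma$ is true for every $t\js\gamma\in\Gamma$. This follows by induction on
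terms: the members of $N(t)$ are true, the formulas added by (4) are true, and
modus ponens preserves truth.

Let $*$ satisfy $\beta$ for some specification, and let $\Gamma$ consist of the
true assertions among all subformulas of $\beta$. Write $E$ and $E'$ for
$E_\Gamma$ computed for this specification and for a larger one. We shall use
the following observation.
\begin{itemize}
\item[$(\dagger)$] If no set $E'(t)\setminus E(t)$ contains $\bot$ or a
subformula of $\beta$, then $\beta$ is satisfiable for the larger
specification.
\end{itemize}
Indeed, $E$ is contained in the evidence function of $*$. So $E'$, with the
assignment of $*$, gives all subformulas of $\beta$ their old truth values. It
inherits (D) if $*$ has it, and it inherits (T) by the previous paragraph.

\smallskip\noindent\textbf{Blocks.}
The specification will be a union of finite blocks. For an even $n\geq2$, a
block uses new constants $e,f,g_1,\dots,g_n$, new letters $p_1,\dots,p_n$, and
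new letters $r_v$ for $v\in\{0,1\}^{\leq n}$. The letters $r_v$ with
$v\neq\varepsilon$ are called \emph{hidden}, and so is every formula that
contains one. Put
\begin{gather*}
\rho_v=r_v\to r_v,\qquad \ell_{j,1}=p_j,\qquad \ell_{j,0}=\lnot p_j,\\
t_0=x_0,\qquad t_j=(g_j\cdot t_{j-1})\cdot x_j,
\end{gather*}
where $x_0,\dots,x_n$ are distinct variables. If $\Lg$ has (4), let $s={!t_n}$
and $\sigma_y=t_n\js\rho_y$ for $y\in\{0,1\}^n$. Otherwise let $s=t_n$ and
$\sigma_y=\rho_y$.

A word is \emph{even} or \emph{odd} according to its number of ones. We write
$\bar y$ for the bitwise complement of $y$. For a set $X$ of even words of
length $n$, the block $B_X$ consists of the pairs
\begin{align*}
&(f,\ p_j\to(\lnot p_j\to\bot)) &&1\leq j\leq n,\\
&(g_j,\ \rho_v\to(\ell_{j,b}\to\rho_{vb}))
  &&1\leq j\leq n,\ |v|=j-1,\ b\in\{0,1\},\\
&(e,\ \sigma_y\to\top) &&y\in\{0,1\}^n\setminus X.
\end{align*}
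Let $\CS_0$ be any specification that mentions no constant or letter of the
block.

\smallskip\noindent\textbf{Claim 1.}
\emph{The following formula $A$ is satisfiable for $\CS_0\cup B_X$ iff $X$
contains a pair $y,\bar y$:}
\begin{multline*}
\Box\Big(x_0\js\rho_\varepsilon\land\lnot\,(e\cdot s)\js\top\land
\bigwedge_{j,b}(\ell_{j,b}\to x_j\js\ell_{j,b})\Big)\\
\land\Diamond p_1\land\Diamond\lnot p_1\land
\bigwedge_j\big(\Box(p_j\leftrightarrow p_1)\lor
\Box(p_j\leftrightarrow\lnot p_1)\big).
\end{multline*}
A model of $A$ has two worlds that satisfy the formula under the first $\Box$
and give complementary values to $p_1,\dots,p_n$. If such a world gives them
the values $y$, then $s\js\sigma_y$ holds there. This forces $y\in X$.

Conversely, for $y\in X$ take the assignment $y$ and the function $E_\Gamma$,
where $\Gamma$ consists of $x_0\js\rho_\varepsilon$ and all
$x_j\js\ell_{j,y_j}$. This evaluation satisfies (T), and hence (D). We have
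$E_\Gamma(s)=\{\sigma_y\}$, so $E_\Gamma(e\cdot s)=\emptyset$. The evaluations
for $y$ and $\bar y$, each with probability $1/2$, give a model of $A$.

\smallskip
A \emph{prefixed} form of $\gamma$ is a formula
$u_1\js\cdots\js u_k\js\gamma$ with $k\geq0$. It can be an implication only
if $k=0$.

\smallskip\noindent\textbf{Claim 2.}
\emph{Adding any family of blocks whose letters occur neither in $\beta$ nor
in the current specification does not affect the satisfiability of $\beta$.}

We use $(\dagger)$, and show by induction on $t$ that $E'(t)\setminus E(t)$
contains only prefixed forms of added axioms. Only products need an argument.
The sets $E(u)$ mention no added letters. The antecedent of an added axiom
contains an added letter and is not a prefixed added axiom. So an added axiom
never serves as a major premise. The antecedent of an implication in $E(u)$
contains no added letter. So a new formula never serves as a minor premise.

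\smallskip\noindent\textbf{Claim 3.}
\emph{Suppose that $X\neq\emptyset$ and that $\beta$ is not hidden. Then
$\beta$ is satisfiable for $\CS_0\cup B_X$ iff it is satisfiable for
$\CS_0\cup B_{\{y\}}$ for some $y\in X$.}

One direction holds because $B_X\subseteq B_{\{y\}}$. For the other, let $E$
be as in $(\dagger)$ for $\CS_0\cup B_X$. By induction on $t$, each hidden
member of $E(t)$ is a prefixed form of
\begin{equation}\label{eq:list}
\text{an axiom of $B_X$,}\qquad
\ell_{|v|+1,b}\to\rho_{vb},\qquad\text{or}\qquad\rho_{vb}.
\end{equation}
In this induction $\rho_{vb}$ never serves as a major premise, because
$r_{vb}$ is not on the list. We now find $y_0\in X$ such that, for all $t$,
\begin{equation}\label{eq:odd}
\sigma_y\in E(t)\text{ for some }y\in X\setminus\{y_0\}
\ \Longrightarrow\ \sigma_{y'}\in E(t)\text{ for some odd }y'.
\end{equation}

Suppose first that $\Lg$ is $\mathsf{JD}$ or $\mathsf{JT}$. Call a formula
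justified if it lies in some $E(t)$. By \eqref{eq:list}, $\rho_{vb}$ is
justified only if $\ell_{|v|+1,b}$ and $\rho_v$ are. So if $\sigma_y$ is
justified, then every $\ell_{j,y_j}$ is. But $p_j$ and $\lnot p_j$ are not
both justified, either by (T), or by (D) and the axioms for $f$. Hence
$\sigma_y$ is justified for at most one $y$. Take that word as $y_0$ if it
exists and lies in $X$. Otherwise take any $y_0\in X$.

Suppose next that $\Lg$ has (4). Let
$Y=\{y\in\{0,1\}^n\mid\rho_y\in E(t_n)\}$. No member of $\Gamma$ is hidden, so
for $|v|=j-1$ we have
\[
\rho_{vb}\in E(t_j)\iff\rho_v\in E(t_{j-1})\text{ and }\ell_{j,b}\in E(x_j).
\]
Thus $Y$ is a product of $n$ subsets of $\{0,1\}$. It has at most one element
or contains an odd word. A formula $\sigma_y$ lies in no $\Gamma(t)$ or
$N(t)$, and by \eqref{eq:list} it is not the consequent of a justified
implication. It therefore enters $E$ only at $!t_n$, and spreads only through
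sums. So $\{y\mid\sigma_y\in E(t)\}$ is $Y$ or $\emptyset$ for every $t$. If
$Y$ is a singleton contained in $X$, take its element as $y_0$. Otherwise take
any $y_0\in X$. This proves \eqref{eq:odd}.

Now compute $E'$ for $\CS_0\cup B_{\{y_0\}}$. The added axioms are
$\sigma_y\to\top$ for $y\in X\setminus\{y_0\}$. We prove two statements by
induction on $t$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $E'(t)\setminus E(t)$ contains only prefixed forms of added axioms;
\item if it contains an added axiom itself, then $\sigma_{y'}\to\top\in E(t)$
for all odd $y'\in\{0,1\}^n$.
\end{enumerate}
Simple terms and sums are immediate, since $e$ justifies the axioms for all
odd words. Let $t=u\cdot u'$, with $\gamma\to\delta\in E'(u)$ and
$\gamma\in E'(u')$. By \eqref{eq:list} and (i), the formula $\gamma$ is either
not hidden or of the form $r_v$, $\rho_v$ or $\sigma_y$. It is thus not a
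prefixed added axiom, and so $\gamma\in E(u')$. If $\gamma\to\delta\in E(u)$,
then $\delta\in E(t)$. Otherwise $\gamma\to\delta$ is an added axiom and
$\delta=\top$. Then \eqref{eq:odd} for $u'$ and (ii) for $u$ again give
$\delta\in E(t)$. Hence $E'(t)=E(t)$, which completes the induction. Claim~3
follows from (i) and $(\dagger)$.

\smallskip\noindent\textbf{Diagonalization.}
Enumerate the clocked polynomial-time oracle machines. At the stage for a
machine $M$, let $\CS_0$ be the union of the earlier blocks. Give the constants
and non-hidden letters of the new block indices of length $\Theta(n)$. Then
the formula $A$ of Claim~1 has length polynomial in $n$. Choose an even $n$ so
large that these indices are longer than all earlier names and queries, and
that the time bound $R$ of $M$ on $A$ satisfies $2R<2^{n-2}$. Give the hidden
letters still longer indices, of length greater than $R$. Then no query of $M$
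on $A$ is hidden.

Let $U$ be the set of the $2^{n-2}$ even words of length $n$ that begin with
$0$. For $Z,Z'\subseteq U$ put
\[
X(Z,Z')=Z\cup\{\bar y\mid y\in U\setminus Z'\}.
\]
This set consists of even words, and it contains a complementary pair iff
$Z\not\subseteq Z'$.

For each $Z$, run $M$ on $A$ with the satisfiability oracle for
$\CS_0\cup B_{X(Z,Z)}$. Record two bits per query. The first says whether the
query is satisfiable for $\CS_0\cup B_{\{y\}}$ for some $y\in Z$. The second
says whether it is satisfiable for $\CS_0\cup B_{\{\bar y\}}$ for some
$y\in U\setminus Z$. By Claim~3 the oracle's answer is their disjunction.

Pad the records to $2R$ bits. Since $2R<|U|$, two distinct sets $Z,Z'$ have
the same record, and hence the same run. We may assume $Z\not\subseteq Z'$. By
Claim~3, the run for $X(Z,Z')$ is the same once more. By Claim~1, $M$ is
therefore wrong about $A$ for one of $X(Z,Z)$ and $X(Z,Z')$. Add the block for
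that set.

Let $\CS$ be the union of all the blocks. Later blocks change neither the
answers to the queries of $M$ (Claim~2) nor the satisfiability of $A$
(Claim~1). So no machine reduces $\Sat(\mathsf{PL}_\CS)$ to $\Sat(\Lg_\CS)$.
\end{proof}

\section{Final Remarks and Conclusion}\label{sec:concl}

The main theorem of~\cite{Kok16} makes two statements: $\PJ_\CS$ and $\J_\CS$
have the same complexity, and both are $\Pi^p_2$-complete. By
Theorem~\ref{thm:main}, the first statement holds for every constant
specification, through one polynomial-time isomorphism. Under the assumptions
of~\cite{Kok16}, the second then follows from the known bounds for $\J_\CS$.

The second statement does depend on assumptions. The empty specification is
decidable and schematic, and gives a $coNP$-complete derivability problem by
Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:main}. If we keep decidability
and axiomatic appropriateness but allow non-schematic specifications, we obtain
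exactly the degrees in the second version of Theorem~\ref{thm:degrees}.

We have not determined which schematic specifications that are not
axiomatically appropriate give a $\Pi^p_2$-hard logic. By
Theorem~\ref{thm:main}, this is now a question about $\J$ alone.

\end{document}
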